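\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage,cite,amsmath,amssymb,amsthm,mathtools,braket,dsfont,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{cell}}}
\allowdisplaybreaks

\title{Near-Optimal Memory--Query Tradeoffs for Learning Quantum Channels at the Heisenberg Limit}
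\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-8ex}

\begin{abstract}
We determine, up to logarithmic factors, how much quantum memory is needed to learn a quantum channel at the Heisenberg limit. Consider channels with input dimension $d_A$, output dimension $d_B\ge2$ and Choi rank $r=d_A/d_B$, and adaptive algorithms with unlimited classical memory and $m$ qubits of quantum memory, $\log d_A\lesssim m\le r^2$. We prove that $\widetilde\Theta\big(\frac{d_A^2\sqrt r}{m^{1/4}\eps}\big)$ queries are necessary and sufficient to reach diamond distance $\eps\le 1/\mathrm{poly}(d_A)$. The optimal complexity $d_A^2/\eps$ therefore costs $\widetilde\Theta(r^2)$ qubits, exponentially more than the number of qubits that the channel discards. We also find the tradeoff for projective measurements with outcomes of equal rank. The lower bounds follow from a general theorem, valid for any known noise, which bounds the information gained per query by the Gaussian width of small error-correcting codes.
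\end{abstract}

\section{Introduction}\label{sec:intro}

By the results of \cite{MB,OG,CGO,HLY,COnear}, learning a channel with input dimension $d_A$, output dimension $d_B\ge 2$ and Choi rank at most $r$ to diamond distance $\eps$ takes
\begin{equation}\label{eq:known}
N=\Theta\Big(\frac{d_A^2}{\eps}\Big)\quad\text{if } d_A=rd_B,\qquad\qquad N=\Theta\Big(\frac{d_Ad_Br}{\eps^2}\Big)\quad\text{if } d_A<rd_B
\end{equation}
queries. Heisenberg scaling $1/\eps$ thus occurs exactly on the \emph{boundary} $d_A=rd_B$. For unitary channels it is attained without ancillas \cite{HKOT}. For $r>1$, the known optimal algorithm \cite{HLY} applies all its queries in parallel to one entangled state. If no coherence is kept between queries, the complexity rises to
\begin{equation}
N=\widetilde\Theta\Big(\frac{d_Ad_Br^2}{\eps^2}\Big),
\end{equation}
even on the boundary \cite{COinc} (see \cite{BGM} for full rank). Oufkir and Girardi \cite{OG} asked what role quantum memory plays in channel learning, and Chen and Oufkir \cite{COnear} asked for the tradeoff between memory and queries. We answer this question in the Heisenberg regime, at high precision.

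We treat boundary channels and projective measurements together. An unknown unitary acts in dimension $d=d_A=kbr$. Then a $k$-dimensional register is measured, a $b$-dimensional one is kept and an $r$-dimensional one is discarded. Our main result (Theorem~\ref{thm:main}) is that, with $m\ge24\log_2d$ qubits of memory and $\eps\le d^{-C}$, the query complexity is
\begin{equation}\label{eq:new}
N=\widetilde\Theta\Big(\kappa\,\frac{d^2}{\eps}\Big),\qquad
\kappa\coloneqq\max\Big\{1,\ \Big(\frac{kr^2}{m}\Big)^{1/4},\ \Big(\frac{kr}{m}\Big)^{1/2}\Big\}.
\end{equation}
Here $C$ is a universal constant and the tilde hides only powers of $\log d$. The table lists three cases, up to such factors.
\begin{center}\small
\begin{tabular}{lccc}
\toprule
Class & $(k,b,r)$ & Queries for $m\le m_*$ & Threshold $m_*$\\
\midrule
Boundary channels of rank $r$ & $(1,d/r,r)$ & $d^2\sqrt r/(m^{1/4}\eps)$ & $r^2$\\
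Measurements in an unknown basis & $(d,1,1)$ & $d^{5/2}/(m^{1/2}\eps)$ & $d$\\
Balanced yes/no measurements & $(2,1,d/2)$ & $d^{5/2}/(m^{1/4}\eps)$ & $d^2$\\
\bottomrule
\end{tabular}
\end{center}
For example, suppose that half of the output of an $n$-qubit unitary is lost. With unlimited memory the complexity is still $\Theta(4^n/\eps)$. With $\mathrm{poly}(n)$ qubits it is larger by a factor $2^{n/4}/\mathrm{poly}(n)$, and removing this factor takes about $2^n$ qubits. On the other hand, our algorithm is near-optimal with $O(kr^2\log d)$ qubits, however small $\eps$ is.

The closest earlier work is that of Zheng, Wang, Yu and Zhang \cite{ZWYZ}. They show that \emph{non-adaptive} unitary tomography at high precision needs $\Omega\big(d^{5/2}/(\eps\sqrt{m+\log d})\big)$ queries. That overhead disappears once classical feedback is allowed \cite{HKOT}. Our lower bound allows arbitrary feedback and a memory that stays coherent throughout. The latter feature also distinguishes it from tradeoffs in which the memory is measured after each batch of copies \cite{CLL}.

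As in \cite{OG}, the lower bound combines a general bound on the information gained per query (Theorem~\ref{thm:gen}) with a random ensemble. The bound of \cite{OG} gives the environment to the learner, and so cannot see the cost of memory. We keep track of the information that leaks to the environment, and show that a query is useful only if its input is nearly protected by an error-correcting code. Codes are known to govern Heisenberg scaling in local estimation \cite{DCS,ZZPJ,GZJD,ZJ}; here their \emph{size} governs the rate of learning. The main obstacle is feedback, since a learner could reach a posterior distribution for which a small code is unusually effective. We handle this with a potential that may reveal extra classical information, and whose minimisation forces the posteriors to be essentially subgaussian.

In the rest of this section we fix the definitions. Section~\ref{sec:gen} contains the general lower bound and Section~\ref{sec:main} the proof of \eqref{eq:new}. The lemmas are proved in Appendices~\ref{app:three}--\ref{app:refine}, and Appendix~\ref{app:facts} states the inequalities we quote.

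\subsection{Notation}
Systems are finite-dimensional, and $\cL(A)$ is the space of operators on $A$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, $\|\cdot\|_\diamond$ for the diamond norm and $|\cdot|$ for the Euclidean norm. We put $\Ad_U(\rho)=U\rho U^\dagger$ and omit identity tensor factors. The symbols $S$ and $I$ denote entropy and mutual information, $h_2$ is the binary entropy, and $\log$ is the natural logarithm. The vector $g$ is standard Gaussian. The letters $c,C$ denote positive universal constants that may change from line to line.

\subsection{Channels that measure, keep and discard}
Let $A=FBE$, where the factors have dimensions $k,b,r$ with $kb\ge2$, and let $d=kbr$. The channels to be learned are
\begin{equation}
\Phi_U\coloneqq\cP\circ\Ad_U,\quad U\in\mathrm U(d),\qquad\text{where}\quad \cP(\rho)\coloneqq\sum_{f=1}^k\proj f_F\otimes\Tr_E\bra f\rho\ket f .
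\end{equation}
For $k=1$ these are exactly the boundary channels, because a Stinespring isometry between spaces of equal dimension is unitary. For $b=1$ they are the projective measurements with $k$ outcomes of rank $r$ and purely classical output.

\subsection{Codes and their Gaussian width}
Let $\cN$ be any channel with input $A$ of dimension $d\ge2$. Its \emph{Kraus span} $\cS=\mathrm{span}\{K_j^\dagger K_{j'}\}$ does not depend on the choice of Kraus operators $K_j$. For $\Gamma\ge1$, we call $\cN$ \emph{$\Gamma$-regular} if there are finitely many Kraus operators $K_j$ representing it, and Hermitian operators $D_j$, such that
\begin{equation}\label{eq:regular}
\|D_j\|\le\Gamma/d\qquad\text{and}\qquad O=\sum_j\Tr[OD_j]\,K_j^\dagger K_j\quad\text{for all }O\in\cS .
\end{equation}
Every channel is regular for some $\Gamma$: take the Kraus operators given by a rank-one informationally complete measurement of the environment. For $\cP$, the Kraus span is the algebra
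\begin{equation}\label{eq:span}
\cS=\Big\{\sum_f\proj f\otimes\id_B\otimes O_f\ :\ O_f\in\cL(E)\Big\}
\end{equation}
of dimension $kr^2$. Moreover, $\cP$ is $kr^2$-regular. Indeed, if $\{\mu_j,\phi_j\}$ is a finite weighted $2$-design on $E$, then \eqref{eq:regular} holds with
\[
K_{f,j}=\sqrt{r\mu_j}\,\proj f\otimes\id_B\otimes\bra{\phi_j},\qquad D_{f,j}=\proj f\otimes\frac{\id_B}{b}\otimes\big((r+1)\proj{\phi_j}-\id_E\big).
\]

A \emph{$q$-qubit code} for $\cN$ is a unital completely positive map $\cC:\cL(A)\to\cL(L)$, with $\dim L\le2^q$, that sends $\cS$ to multiples of $\id_L$. Equivalently, $\cC(H)=V^\dagger(H\otimes\id_R)V$ for an isometry $V:L\to AR$ satisfying the Knill--Laflamme conditions \cite{KL}. One can always take $\dim R\le d\dim L$. Given Hermitian operators $G_1,\dots,G_p$ on $A$, we put
\begin{equation}
H_x\coloneqq\sum_{i=1}^px_iG_i\quad(x\in\mathbb R^p),\qquad\qquad w_q\coloneqq\sup_{\cC}\ \E\,\|\cC(H_g)\|,
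\end{equation}
where $\cC$ ranges over the $q$-qubit codes for $\cN$. The \emph{Gaussian width} $w_q$ measures how much of a random Hamiltonian can survive error correction.

\subsection{The bounded-memory query model}
An algorithm \emph{with $m$ qubits of memory} has a register $R$ of dimension $2^m$ and a classical transcript $Z$ of unlimited length (compare \cite{CCHL}). A query applies the unknown channel to $A$ and leaves $R$ untouched. Between queries, the algorithm applies an arbitrary instrument with finitely many outcomes, chosen as a function of $Z$. The instrument maps $R$ and the last output to a new state of $AR$, and its outcome is appended to $Z$. The first instrument prepares a state, and the answer is a function of the final transcript.

We write $N(\eps,m)$ for the least number of queries with which such an algorithm outputs, for every $U$, a channel $\hat\Phi$ satisfying $\|\hat\Phi-\Phi_U\|_\diamond\le\eps$ with probability at least $2/3$.

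\section{A general lower bound with bounded memory}\label{sec:gen}

Throughout this section $\cN$ is a $\Gamma$-regular channel and $\|G_i\|\le1$ for all $i$. We assume that $\cX\coloneqq\{x\in\{\pm1\}^p:\|H_x\|\le1\}$ has at least $0.99\cdot2^p$ elements. We set $q\coloneqq m+\log_2d$, so that $Q=AR$ has dimension $2^q$, and we fix $\eta\in(0,1]$ with $w_q\le\eta$.

\begin{thm}[General lower bound]\label{thm:gen}
Let $0<\theta\le\big(\frac{\eta}{2\Gamma q}\big)^{C}$ and let $X$ be uniform on $\cX$. Suppose that an algorithm with $m$ qubits of memory makes $N$ queries to $\cN\circ\Ad_{\exp(\ii\theta H_X)}$ and outputs $\hat X\in[-1,1]^p$ such that $|\hat X-X|^2\le p/100$ with probability at least $2/3$. Then
\begin{equation}
N\ge\frac{c\,p}{\theta\,\eta\,\log(4p/\eta)} .
\end{equation}
\end{thm}

We need three lemmas, proved in Appendix~\ref{app:three}. The first is a variant of the small incremental mixing theorem of \cite{AMV}, with an average energy in place of the norm of the Hamiltonian.

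\begin{lemma}\label{lem:rate}
Let $\{\omega^x\}_{x\in\cX}$ be positive semidefinite operators on $Q$ whose sum $\bar\omega$ is a state. Let $h\in[-1,1]^p$ and $W\ge\eta$ satisfy
$\big|\sum_x\Tr[H_{x-h}\,u\,\omega^xu^\dagger]\big|\le W$
for every unitary $u$ on $Q$ that commutes with $\bar\omega$. Then, for $0<\tau\le1/2$,
\[
S\Big(\sum_x\e^{\ii\tau H_x}\omega^x\e^{-\ii\tau H_x}\Big)-S(\bar\omega)\le2\e\,\tau W\log\frac{4p}\eta+C\tau^2\Big(q+\log\frac1\tau\Big).
\]
\end{lemma}

The second turns approximate decoupling from the environment into an exact code.

\begin{lemma}\label{lem:round}
Let $\omega_{LA}$ be a state with $\dim L\le2^q$. With $K_j$ as in \eqref{eq:regular}, put
\[
\Delta_j\coloneqq\Tr_A\big[K_j^\dagger K_j(\omega_{LA}-\omega_L\otimes\omega_A)\big],\qquad\zeta\coloneqq\sum_j\|\Delta_j\|_1 .
\]
There is a $q$-qubit code $\cC$ such that, for every POVM $\{M_x\}$ on $L$ and all Hermitian operators $O_x$ on $A$ with $\|O_x\|\le2$,
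\[
\Big|\sum_x\Tr[(M_x\otimes O_x)\,\omega_{LA}]\Big|\le\sum_x\Tr[M_x\omega_L]\,\|\cC(O_x)\|+4\eta+\frac{8\Gamma\zeta}{\eta}.
\]
\end{lemma}

The third is classical. For finitely valued random variables $X\in\mathbb R^p$ and $Y,Y'$, we define
\begin{equation}\label{eq:v}
v(Y)\coloneqq\E\big|\E[X|Y]\big|^2,\qquad\text{so that}\qquad v(YY')-v(Y)=\E\big|\E[X|YY']-\E[X|Y]\big|^2\ge0 .
\end{equation}
The proof splits a measure into concentrated pieces at a small cost in entropy, in the spirit of \cite{Austin,Eldan}.

\begin{lemma}\label{lem:subg}
Suppose that $\frac14\big(v(YY')-v(Y)\big)\le S(Y'|Y)+1$ for every function $Y'$ of $(X,Y)$. If $\|\cdot\|_{(y)}$ are seminorms on $\mathbb R^p$ with $\E\|g\|_{(y)}\le\eta$ for all $y$, then $\E\big\|X-\E[X|Y]\big\|_{(Y)}\le C\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
At any time, let $\rho_{XZQ}$ be the joint state of the parameter, the transcript and the quantum registers held by the algorithm. A \emph{labelling} is a state $\rho_{XYQ}$, with $Y$ finite and classical, from which $\rho_{XZQ}$ is obtained by applying a function to $Y$. We define
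\begin{equation}
\cF(\rho_{XYQ})\coloneqq I(X:YQ)-\tfrac14v(Y),\qquad\qquad\Psi\coloneqq\inf_{\text{labellings}}\cF .
\end{equation}
Initially $\Psi\le0$. An instrument cannot increase $\Psi$: applying it to a labelling and appending its outcome to $Y$ gives a labelling with no larger $I$ and no smaller $v$.

Any distribution $\nu$ on $\{\pm1\}^p$ satisfies $\frac12|\E_\nu x|^2\le p\log2-S(\nu)$, by subadditivity and Pinsker's inequality. Since $S(X)\ge p\log2-0.011$, we get $I(X:Y)\ge\frac12v(Y)-0.011$, and hence $\Psi\ge\frac14v(Z)-0.011$. Now $\langle\hat X,X\rangle\ge0.9p$ on success and $\langle\hat X,X\rangle\ge-p$ always. So the final transcript satisfies $p/4\le\E\langle\hat X,X\rangle\le\sqrt{p\,v(Z)}$, and at the end $\Psi\ge p/64-0.011\ge p/250$. It remains to prove that
\begin{equation}\label{eq:goal}
\text{one query increases $\Psi$ by at most }C\theta\eta\log(4p/\eta).
\end{equation}

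Below, $O^*(\cdot)$ hides a fixed power of $(2\Gamma q/\eta)\log(1/\theta)$. By the hypothesis on $\theta$, we may assume that each term $O^*(\theta^{1/4})$ is at most $\eta/2$. Note that $I(X:YQ)=I(X:Y)+S(Q|Y)-S(Q|XY)$. By Fact~\ref{f:cont}, if two states have the same classical marginal and are $O^*(\theta^a)$-close in trace norm, their values of $I(X:YQ)$ differ by $O^*(\theta^a)$. We refer to this as \emph{continuity}.

\medskip\noindent\textbf{Step 1: a useful query is almost reversible.}
Take a labelling $\rho=\rho_{XYQ}$ just before the query, with $\cF(\rho)\le\Psi+\theta\eta$. For any state $\sigma$ containing $X$ and $A$, let $\sigma(s)$ be the result of applying $\e^{\ii sH_X}$. Put $I_s\coloneqq I(X:YQ)_{\rho(s)}$. Apply a Stinespring isometry $A\to\tilde B\tilde E$ of $\cN$ to $\rho(\theta)$ and let $\delta\coloneqq I(X:\tilde E|Y\tilde BR)\ge0$. Keeping the label $Y$ shows that the query increases $\Psi$ by at most
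\begin{equation}\label{eq:gain}
\theta\eta+I_\theta-I_0-\delta .
\end{equation}
We may therefore assume $\delta\le I_\theta-I_0$, which is $O^*(\theta)$ by continuity. We apply Fact~\ref{f:FR} for each value $y$ and then undo the Stinespring isometry. This gives a channel $\cR:\tilde BR\to AR$, controlled by $Y$, such that $\cR\circ\cN$ moves $\rho(\theta)$ by at most $2\sqrt\delta$. As $\|\rho(\theta)-\rho\|_1\le2\theta$,
\begin{equation}\label{eq:fix}
\|\cR\circ\cN(\rho)-\rho\|_1=O^*(\theta^{1/2}).
\end{equation}

\medskip\noindent\textbf{Step 2: decoupling.}
We use the conditioning argument of \cite{BH,BPH}. For each $y$, purify the conditional state of $Q$ by a system $L$ of dimension $2^q$. The variable $X$ is then the outcome of a POVM on $L$. As a thought experiment, apply $\cR\circ\cN$ a total of $\ell\coloneqq\lceil2q\Gamma^2/\eta^4\rceil$ times. In round $n$, record in $J_n$ both the index of the Kraus operator $K_j$ of $\cN$ and the index of a Kraus operator of $\cR$. By the chain rule,
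\[
\sum_{n=0}^{\ell-1}I(L:J_{n+1}|YJ_1\cdots J_n)=I(L:J_1\cdots J_\ell|Y)\le q .
\]
Fix $n$ whose term is at most $q/\ell$, stop after $n$ rounds and put $J=J_1\cdots J_n$. Given a value $t$ of $(Y,J)$, the state $\omega^t_{LQ}$ is pure. Let $\zeta_t$ and $\cC_t$ be the number and the code that Lemma~\ref{lem:round} assigns to $\omega^t_{LA}$. The number $\zeta_t$ is the trace-norm distance between the state of $L$ and the next index $j$ and the product of its marginals. So Pinsker's inequality gives
\begin{equation}\label{eq:zeta}
\E\,\zeta_{YJ}\le\sqrt{2q/\ell}\le\eta^2/\Gamma .
\end{equation}
Let $\omega=\omega_{XYJQ}$ be the state obtained by now measuring $L$. It equals the result of running the $n$ rounds on $\rho$. By \eqref{eq:fix} and data processing,
\begin{equation}\label{eq:omega}
\omega_{XY}=\rho_{XY},\qquad\|\omega_{XYQ}-\rho\|_1=O^*(\theta^{1/2}),\qquad I(X:YJQ)_\omega\le I_0 .
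\end{equation}

\medskip\noindent\textbf{Step 3: control of the posteriors.}
By Uhlmann's theorem, $\rho$ has an extension $\rho'_{XYJQ}$ that is $O^*(\theta^{1/4})$-close to $\omega$. After dephasing, we may take it classical on $XYJ$. For each $(x,y)$, resample $J$ according to an optimal coupling of its conditional laws under $\rho'$ and $\omega$. This leaves $\rho'_{XYQ}$ unchanged, moves $\rho'$ by $O^*(\theta^{1/4})$ and ensures $\rho'_{XYJ}=\omega_{XYJ}$.

For any function $Y'$ of $(X,Y,J)$, the state $\rho'$ with label $(Y,J,Y')$ is a labelling. Therefore
\begin{align*}
I_0-\tfrac14v(Y)-\theta\eta\le\Psi&\le I(X:YJQ)_{\rho'}+S(Y'|YJ)-\tfrac14v(YJY')\\
&\le I_0+O^*(\theta^{1/4})+S(Y'|YJ)-\tfrac14v(YJY'),
\end{align*}
where the last line uses continuity and \eqref{eq:omega}. Since $v(Y)\le v(YJ)$, the hypothesis of Lemma~\ref{lem:subg} holds with $YJ$ in place of $Y$. We apply it to the seminorms $x\mapsto\|\cC_t(H_x)\|$. With $h_t\coloneqq\E[X|YJ=t]$, we obtain
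\begin{equation}\label{eq:width-used}
\E\,\big\|\cC_{YJ}(H_{X-h_{YJ}})\big\|\le C\eta .
\end{equation}

\medskip\noindent\textbf{Step 4: the gain over the longer time $\tau\coloneqq\theta^{1/4}$.}
Fix $t$, and let $\omega^x$ be the state of $Q$ given $(x,t)$, multiplied by the probability of $x$ given $t$. If $u$ commutes with $\omega_Q^t=\sum_x\omega^x$, then $\{u\omega^xu^\dagger\}$ is another decomposition of $\omega^t_Q$ with the same weights. As $\omega^t_{LQ}$ is pure, it is produced by some POVM on $L$. Also $\|H_{x-h_t}\|\le2$, because $h_t$ lies in the convex hull of $\cX$. By Lemma~\ref{lem:round}, the hypothesis of Lemma~\ref{lem:rate} holds with $h=h_t$ and
\[
W_t=\E\big[\|\cC_t(H_{X-h_t})\|\ \big|\ YJ=t\big]+4\eta+8\Gamma\zeta_t/\eta .
\]
The average of $W_t$ is at most $C\eta$, by \eqref{eq:zeta} and \eqref{eq:width-used}. Using \eqref{eq:omega}, continuity and data processing, and then Lemma~\ref{lem:rate}, we find
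\begin{equation}\label{eq:long}
\begin{aligned}
I_\tau-I_0&\le I(X:YJQ)_{\omega(\tau)}-I(X:YJQ)_\omega+O^*(\theta^{1/2})\\
&\le C\tau\eta\log(4p/\eta)+O^*(\theta^{1/2}).
\end{aligned}
\end{equation}
Here we used that the evolution changes neither the law of $XYJ$ nor $S(Q|XYJ)$.

\medskip\noindent\textbf{Step 5: back to time $\theta$.}
Fix $y$ and let $\bar\rho_s$ be the state of $Q$ in $\rho(s)$ given $Y=y$. Then $I_s-I_0$ is the average over $y$ of $S(\bar\rho_s)-S(\bar\rho_0)$. Put $\lambda=\theta/\tau$. The second derivative of $\bar\rho_s$ has trace norm at most $4$, so $\bar\rho_\theta$ is $2\theta\tau$-close to $(1-\lambda)\bar\rho_0+\lambda\bar\rho_\tau$.

The states $\bar\rho_0,\bar\rho_\tau$ have purifications whose squared overlap is at least $\cos^2\tau\ge1-\tau^2$. The mixture of these purifications with weights $1-\lambda,\lambda$ has rank at most two and an eigenvalue at least $1-\lambda\tau^2=1-\theta\tau$. Its entropy is thus at most $h_2(\theta\tau)$, and by data processing this bounds the Holevo quantity of $\bar\rho_0,\bar\rho_\tau$. Together with Fact~\ref{f:cont}, we get
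\[
S(\bar\rho_\theta)\le(1-\lambda)S(\bar\rho_0)+\lambda S(\bar\rho_\tau)+O^*(\theta\tau).
\]
Averaging over $y$ and inserting \eqref{eq:long} yields
\[
I_\theta-I_0\le\frac\theta\tau(I_\tau-I_0)+O^*(\theta\tau)\le C\theta\eta\log(4p/\eta)+\theta\cdot O^*(\theta^{1/4}).
\]
In view of \eqref{eq:gain}, this proves \eqref{eq:goal}.
\end{proof}

The width $w_q$ depends on the noise only through its Kraus span. The strength of the noise enters Theorem~\ref{thm:gen} only through the range of $\theta$.

\section{Matching bounds on the tradeoff}\label{sec:main}

We return to the channels $\Phi_U$. From now on $\cS$ is the algebra \eqref{eq:span} and $m\ge24\log_2d$.

\medskip\noindent\textbf{The hard ensemble.}
Let $P$ be a diagonal projector on $FB$ of rank $\lfloor kb/2\rfloor$ and put $\Pi=P\otimes\id_E$. Let $u$ and $u'$ run over the standard bases of the ranges of $\Pi$ and $\id-\Pi$. These ranges have dimensions $d_0\in[d/3,d/2]$ and $d_1=d-d_0$. We take the $p=d_0d_1\ge2d^2/9$ generators
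\begin{equation}\label{eq:ensemble}
G_{uu'}\coloneqq\frac\gamma{\sqrt d}\big(\ket u\!\bra{u'}+\ket{u'}\!\bra u\big),
\end{equation}
where $\gamma\in(0,1)$ is a small universal constant. Their width is controlled by the following lemma, proved in Appendix~\ref{app:width}.

\begin{lemma}\label{lem:width}
Let $G$ be a GUE matrix on $A$ whose entries have variance $1/d$. For every $q\ge1$ and every $q$-qubit code $\cC$ for $\cP$,
\[
\E\|\cC(G)\|\le C\min\Big\{1,\ \Big(\frac q{kr^2}\Big)^{1/4},\ \Big(\frac q{kr}\Big)^{1/2}\Big\}.
\]
\end{lemma}

To see where the exponent $1/4$ comes from, let $k=1$ and consider a code whose state on $E$ is flat of rank $s$. It sees only a corner of $G$, of norm about $\sqrt{s/r}$. On the other hand, hiding the logical state from $E$ limits the norm of $\cC(G)$ to about $\sqrt{q/(rs)}$. The two bounds meet at $s=\sqrt q$.

\medskip\noindent\textbf{The refinement step.}
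Let $\pi$ be the Hilbert--Schmidt projection onto $\cS$,
\begin{equation}\label{eq:pi}
\pi(O)=\sum_f\proj f\otimes\frac{\id_B}b\otimes\Tr_B\bra fO\ket f,\qquad\text{and put}\qquad O^\perp\coloneqq O-\pi(O).
\end{equation}
The map $\pi$ is the Haar average of $\Ad_\Upsilon$ over the unitaries $\Upsilon=\sum_f\proj f\otimes\Upsilon_f\otimes\id_E$. Set
\[
m'=\frac m{24\log_2d},\qquad k_0=\min\{k,\lfloor m'\rfloor\},\qquad r_0=\min\big\{r,\big\lfloor\sqrt{m'/k_0}\big\rfloor\big\}.
\]
Split the basis of $F$ into $\lceil k/k_0\rceil$ groups of size at most $k_0$, and that of $E$ into $\lceil r/r_0\rceil$ groups of size at most $r_0$. This splits $A$ into $T=\lceil k/k_0\rceil\lceil r/r_0\rceil\le d$ \emph{cells}, with projectors $\Pi_1,\dots,\Pi_T$. If $m'<k$ then $T\le4kr/m'$, and otherwise $T\le\max\{1,4r\sqrt{k/m'}\}$. In both cases
\begin{equation}\label{eq:T}
T\le C\kappa^2\log d .
\end{equation}
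We measure errors in the norm
\[
\cn O\coloneqq\max\Big\{T^{-1/2}\|O\|,\ \max_{\alpha,\alpha'}\|\Pi_\alpha O\Pi_{\alpha'}\|\Big\}\le\|O\| .
\]
The next lemma is proved in Appendix~\ref{app:refine}.

\begin{lemma}\label{lem:refine}
Let $0<\beta\le cd^{-4}$, and let $H$ be an unknown Hermitian operator with $\cn H\le\beta$. There is an algorithm with $m$ qubits of memory that makes at most $Cd^2\log^4(d)/\beta$ queries to $\Phi_{\exp(\ii H)}$ and outputs a Hermitian $\hat H$ such that $\cn{\hat H-H^\perp}\le\beta/12$ with probability at least $3/4$.
\end{lemma}

\begin{tcolorbox}[colback=blue!4,colframe=blue!50!black,breakable]
\begin{thm}[Memory--query tradeoff]\label{thm:main}
Let $d=kbr$ with $kb\ge2$, let $m\ge24\log_2d$, and let $\kappa$ be as in \eqref{eq:new}. Then
\begin{align}
N(\eps,m)&\ge\frac{c\,\kappa\,d^2}{\eps\log d}&&\text{for }0<\eps\le(2kr)^{-C},\label{eq:lower}\\
N(\eps,m)&\le\frac{C\kappa\,d^2\log^5d}{\eps}+d^{C}&&\text{for }0<\eps\le1.\label{eq:upper}
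\end{align}
In particular, for $\eps\le d^{-2C}$ the two bounds agree up to a factor $O(\log^6d)$.
\end{thm}
\end{tcolorbox}

\begin{proof}
\textbf{Lower bound.} For the generators \eqref{eq:ensemble}, $H_g$ has the law of $\sqrt2\gamma$ times the conditional expectation of $G$ given the real parts of the entries $\bra uG\ket{u'}$. Also $q=m+\log_2d\le2m$. By Jensen's inequality, Fact~\ref{f:gauss} and Lemma~\ref{lem:width}, we can fix $\gamma$ so that
\[
\E\|H_g\|\le1/200\qquad\text{and}\qquad w_q\le1/\kappa .
\]
Conditioning on the signs of $g$ shows that $\E\|H_x\|\le2\,\E\|H_g\|$ for uniform $x\in\{\pm1\}^p$. So $|\cX|\ge0.99\cdot2^p$ by Markov's inequality.

Put $\theta=30\eps/\gamma$. We may assume $\theta\le\gamma/60$. For $x\in\cX$ and $U=\e^{\ii\theta H_x}$, the operator $\Phi_U^\dagger(P)=U^\dagger\Pi U$ is $2\theta^2$-close to $\Pi+\ii\theta[\Pi,H_x]$. The upper right block of the latter is $\ii\theta\gamma x/\sqrt d$, where $x$ is viewed as a $d_0\times d_1$ matrix. If $\|\hat\Phi-\Phi_U\|_\diamond\le\eps$, the same block of $\hat\Phi^\dagger(P)$ gives a matrix $\hat x$ with
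\[
\|\hat x-x\|\le\frac{\sqrt d}\gamma\Big(\frac\eps\theta+2\theta\Big)\le\frac{\sqrt d}{15},\qquad\text{hence}\qquad\|\hat x-x\|_2^2\le\frac{d_0d}{225}\le\frac p{100}.
\]
Taking real parts and clipping to $[-1,1]$ does not increase the last error. Every learning algorithm therefore solves the estimation problem of Theorem~\ref{thm:gen}.

If $m<kr^2$, we apply that theorem with $\cN=\cP$, $\Gamma=kr^2$ and $\eta=1/\kappa$. Here $\kappa\le\sqrt{kr}$ and $2\Gamma q/\eta\le(2kr)^5$, so the condition on $\theta$ follows from that on $\eps$. This gives \eqref{eq:lower}.

If $m\ge kr^2$, then $\kappa=1$. One query can be simulated by $n$ queries to $\Ad_{\exp(\ii\theta H_x/n)}$, followed by $\cP$. For large $n$, Theorem~\ref{thm:gen} applies with $\cN$ the identity channel, $\Gamma=\eta=1$ and step $\theta/n$. It gives $nN\ge cnp/(\theta\log(4p))$, which is again \eqref{eq:lower}.

\medskip\noindent\textbf{Upper bound.} We bootstrap as in \cite{HKOT}. Call a unitary $\hat U$ \emph{$\beta$-good} if $U\hat U^\dagger=W\e^{\ii H}$ for a unitary $W\in\cS$ and a Hermitian $H$ with $\cn H\le\beta$. Since $\cP\circ\Ad_W=\cP$, applying $\hat U^\dagger$ before a query then implements $\Phi_{\exp(\ii H)}$. Moreover,
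\begin{equation}\label{eq:good}
\|\Phi_U-\Phi_{\hat U}\|_\diamond\le2\|H\|\le2\sqrt T\beta .
\end{equation}

Let $\beta_0=cd^{-4}$. We first estimate the Choi state entry by entry, one query at a time, and pick the closest channel of the form $\Phi_{\hat U}$. With $d^{C}$ queries, this achieves $\|\Phi_U-\Phi_{\hat U}\|_\diamond\le\beta_0/4$ with probability at least $0.9$. Put $V=U\hat U^\dagger$. Each unitary $\Upsilon$ introduced after \eqref{eq:pi} is the image of a unitary under $\cP^\dagger$, so $\|V^\dagger\Upsilon V-\Upsilon\|\le\beta_0/4$. Equivalently $\|\Upsilon V\Upsilon^\dagger-V\|\le\beta_0/4$, and averaging gives $\|\pi(V)-V\|\le\beta_0/4$. The unitary polar factor $W\in\cS$ of $\pi(V)$ then satisfies $\|V-W\|\le\beta_0/2$. Hence $\hat U$ is $\beta_0$-good.

Suppose now that $\hat U$ is $\beta$-good with $\beta\le\beta_0$. We run Lemma~\ref{lem:refine} $O(\log(1/\delta))$ times and select an output $\hat H$ that is $\beta/6$-close to more than half of the outputs. With probability at least $1-\delta$, such an output exists and satisfies $\cn{\hat H-H^\perp}\le\beta/4$. The operators $H$, $\pi(H)$ and $\hat H$ then have norm $O(\sqrt T\beta)$. By Taylor expansion,
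\[
\e^{-\ii\pi(H)}\e^{\ii H}\e^{-\ii\hat H}=\e^{\ii H^+}\qquad\text{with}\qquad\|H^+-(H^\perp-\hat H)\|\le CT\beta^2\le\beta/4 .
\]
Since $W\e^{\ii\pi(H)}\in\cS$, the unitary $\e^{\ii\hat H}\hat U$ is $\beta/2$-good.

We keep halving $\beta$ until $\beta\le\eps/(2\sqrt T)$, which suffices by \eqref{eq:good}. In the $j$th stage from the end we take $\delta=2^{-j}/10$. That stage has $\beta\ge2^{j-2}\eps/\sqrt T$. The total failure probability is at most $1/5$, and the stages use at most
\[
\sum_{j\ge1}Cj\,2^{-j}\,\frac{\sqrt T\,d^2\log^4d}\eps
\]
queries. By \eqref{eq:T}, this proves \eqref{eq:upper}.
\end{proof}

A small memory is already a handicap at moderate precision.

\begin{cor}\label{cor:moderate}
In the setting of Theorem~\ref{thm:main}, let $k$ and $r$ be powers of two. For all $0<\eps\le c$,
\[
N(\eps,m)\ge\frac{c\,d^2}{\eps\log d}\sqrt{\frac{\min\{kr,\eps^{-c}\}}m}.
\]
\end{cor}
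\begin{proof}
Let $C$ be as in \eqref{eq:lower}. Choose $k_1\mid k$ and $r_1\mid r$ so that $k_1r_1$ is the largest power of two not exceeding $\min\{kr,\frac12\eps^{-1/C}\}$. Then $\cP$ is a post-processing of the channel $\cP_1$ that measures only a $k_1$-dimensional factor of $F$ and discards only an $r_1$-dimensional factor of $E$. So a learning algorithm also estimates $X$ in the ensemble \eqref{eq:ensemble} from queries with noise $\cP_1$. The proof of \eqref{eq:lower} now applies with $(k_1,r_1)$ in place of $(k,r)$, and the corresponding $\kappa$ is at least $\sqrt{k_1r_1/m}$.
\end{proof}

\section{Conclusion}

At high precision, learning a unitary followed by partial measurement and partial loss takes $\widetilde\Theta(\kappa d^2/\eps)$ queries with $m$ qubits of memory. Logarithmically many qubits suffice for the scaling $1/\eps$. The optimal dependence on the dimension is reached, up to logarithms, exactly when the number of qubits reaches the dimension $kr^2$ of the Kraus span.

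Our bounds match only when $\eps$ is below an inverse polynomial in $d$, whose degree we have not optimised. For larger $\eps$, Corollary~\ref{cor:moderate} gives a separation, but the exact tradeoff remains open. It would also be interesting to know for which other noise models Theorem~\ref{thm:gen} is tight.

\appendix

\section{Proofs of Lemmas \ref{lem:rate}, \ref{lem:round} and \ref{lem:subg}}\label{app:three}

\subsection{Proof of Lemma \ref{lem:rate}}
Let $\bar\omega_\tau$ be the evolved average state and put $\sigma=\bar\omega+\tau^22^{-q}\id$. Then $\Tr\sigma=1+\tau^2$ and $\|\log\sigma\|\le q+2\log(1/\tau)$. Klein's inequality gives $S(\bar\omega_\tau)\le-\Tr[\bar\omega_\tau\log\sigma]+\tau^2$, while $S(\bar\omega)\ge-\Tr[\bar\omega\log\sigma]$. Moreover, $\bar\omega_\tau$ is $2\tau^2$-close in trace norm to $\bar\omega+\ii\tau\sum_x[H_x,\omega^x]$. Hence
\[
S(\bar\omega_\tau)-S(\bar\omega)\le\ii\tau\sum_x\Tr\big[H_x[\log\sigma,\omega^x]\big]+C\tau^2\Big(q+\log\frac1\tau\Big).
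\]
Since $\sigma$ commutes with $\sum_x\omega^x$, we may replace $H_x$ by $H_{x-h}$. The first term is then $\tau\varphi'(0)$ for the entire function
\[
\varphi(z)\coloneqq\sum_x\Tr\big[H_{x-h}\,\sigma^{\ii z}\omega^x\sigma^{-\ii z}\big].
\]
By hypothesis, $|\varphi|\le W$ on the real axis. For each $i$, the operator $\sum_x(x_i-h_i)\omega^x$ lies between $-2\sigma$ and $2\sigma$. It therefore equals $\sigma^{1/2}O_i\sigma^{1/2}$ with $\|O_i\|\le2$. For $|\operatorname{Im}z|\le1/2$, H\"older's inequality gives
\[
|\varphi(z)|\le\sum_{i=1}^p\big|\Tr[G_i\,\sigma^{1/2+\ii z}O_i\,\sigma^{1/2-\ii z}]\big|\le2p\Tr\sigma\le4p .
\]
By the three-lines theorem and $W\ge\eta$, we have $|\varphi(z)|\le W(4p/\eta)^{2|\operatorname{Im}z|}$ in this strip. So $|\varphi|\le\e W$ on the circle of radius $1/(2\log(4p/\eta))$ around $0$. Cauchy's estimate gives $|\varphi'(0)|\le2\e W\log(4p/\eta)$.\qed

\subsection{Proof of Lemma \ref{lem:round}}
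Put $\Delta=\sum_j\Delta_j\otimes D_j$, $\Delta'=\sum_j|\Delta_j|$ and $\omega'_A=\omega_A+\eta\id/d$. By \eqref{eq:regular}, we have $\Delta\le\Gamma\Delta'\otimes\id/d$ and
\[
\Tr_A[O\Delta]=\Tr_A[O\,\omega_{LA}]-\Tr[O\,\omega_A]\,\omega_L\qquad(O\in\cS).
\]
In particular $\Tr\Delta=0$. Thus
\[
\Xi\coloneqq\eta\,\omega_L\otimes\frac\id d+\frac\Gamma\eta\,\Delta'\otimes\omega_A'-\Delta
\]
is positive semidefinite, with $\Tr\Xi\le\eta+2\Gamma\zeta/\eta$. For $\tilde\omega\coloneqq\omega_{LA}+\Xi$ and $O\in\cS$,
\[
\Tr_A[O\tilde\omega]=\Tr[O\omega_A']\Big(\omega_L+\frac\Gamma\eta\Delta'\Big).
\]
Since $\id\in\cS$, this is a multiple of $\tilde\omega_L$. On the support of $\tilde\omega_L$, define
\[
\cC(O)\coloneqq\big(\tilde\omega_L^{-1/2}\,\Tr_A[O\tilde\omega]\,\tilde\omega_L^{-1/2}\big)^{\mathsf T}.
\]
This map is unital and completely positive, and it sends $\cS$ to scalars. So it is a $q$-qubit code. By construction, $|\Tr[(M_x\otimes O_x)\tilde\omega]|\le\Tr[M_x\tilde\omega_L]\,\|\cC(O_x)\|$. We sum over $x$ and replace $\tilde\omega$ by $\omega$, which changes each side by at most $2\Tr\Xi$.\qed

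\subsection{Proof of Lemma \ref{lem:subg}}
Among the finitely many partitions of the range of $(X,Y)$, let $Y'$ maximise $\frac18v(YY')-S(Y'|Y)$. Comparison with the trivial partition gives $S(Y'|Y)\le\frac18(v(YY')-v(Y))$. By the hypothesis and \eqref{eq:v},
\begin{equation}\label{eq:shift}
\E\big|\E[X|YY']-\E[X|Y]\big|^2\le8 .
\end{equation}
Condition on a value of $(Y,Y')$, and let $h$ be the conditional mean of $X$. For a unit vector $e$ and $s>0$, let $\mu$ be the conditional probability that $\langle X-h,e\rangle\ge s$, and suppose $\mu>0$. Split this class of the partition according to that event. Per unit of probability of the class, $v$ increases by at least $\mu s^2$, and the entropy by $h_2(\mu)\le\mu\log(\e/\mu)$. Maximality forces $\mu\le\e^{1-s^2/8}$. Applying Fact~\ref{f:tal} in each class, we get
\[
\E\big\|X-\E[X|YY']\big\|_{(Y)}\le C\eta .
\]
Finally, projecting $g$ on the direction of a vector $x$ and using Jensen's inequality gives $\|x\|_{(y)}\le2|x|\,\E\|g\|_{(y)}\le2\eta|x|$. The lemma follows from \eqref{eq:shift} and the triangle inequality.\qed

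\section{Proof of Lemma \ref{lem:width}}\label{app:width}

Write $\cC(G)=V^\dagger GV$ for an isometry $V:L\to AR$. The first bound follows from $\|\cC(G)\|\le\|G\|$ and Fact~\ref{f:gauss}.

\subsection{Structure of a code}
There are operators $\omega_f\ge0$ on $E$, of total trace one, such that $\cC(\proj f\otimes\id_B\otimes O)=\Tr[\omega_fO]\,\id_L$. By unitary invariance of $G$, we may assume that each $\omega_f$ is diagonal, with entries $\lambda_{fe}$. Then
\[
V=\sum_{f,e}\sqrt{\lambda_{fe}}\,\ket{f,e}_{FE}\otimes W_{fe},
\]
where the sum is over $\lambda_{fe}>0$. The $W_{fe}:L\to BR$ are isometries, and for fixed $f$ their ranges are orthogonal. Thus $V=\Lambda^{1/2}W$, where $\Lambda=\sum_f\proj f\otimes\id_B\otimes\omega_f$ has trace $b$ and $W=\sum_{f,e}\ket{f,e}\otimes W_{fe}$. We have $\Tr_A[WW^\dagger]=\Tr_B\sum_{f,e}W_{fe}W_{fe}^\dagger\le kb\,\id_R$. Hence, for every operator $O$ on $A$,
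\begin{equation}\label{eq:ptr}
\Tr_A[OVV^\dagger O^\dagger]\le kb\,\|O\Lambda^{1/2}\|^2\,\id_R .
\end{equation}
Similarly, $\Tr_A[VV^\dagger]=\Tr_B\sum_{f,e}\lambda_{fe}W_{fe}W_{fe}^\dagger\le b\,\id_R$.

For $M\in\cL(AR)$ one has $\E[GMG]=\frac1d\id_A\otimes\Tr_AM$. So $\E\,\cC(G)^2\le(b/d)\id=\id/(kr)$, and Fact~\ref{f:gauss} gives $\E\|\cC(G)\|\le C\sqrt{q/(kr)}$.

\subsection{The fourth-root bound}
Put $\lambda=1/\sqrt{qk}$ and $\nu=\sqrt{q/(kr^2)}$. We must show that $\E\|\cC(G)\|\le C\sqrt\nu$. Let $\Pi_+$ project on the eigenvalues of $\Lambda$ above $\lambda$, let $D$ be its rank, and let $\Pi_-=\id-\Pi_+$. Then
\[
D\lambda\le b,\qquad\frac Dd\le\nu,\qquad\frac{q\lambda}r=\nu,\qquad\frac1d\Tr_A[\Pi_-VV^\dagger\Pi_-]\le\frac\lambda r\,\id_R,
\]
where the last inequality comes from \eqref{eq:ptr}. By Fact~\ref{f:gauss}, the two diagonal blocks satisfy
\[
\E\|\cC(\Pi_+G\Pi_+)\|\le\E\|\Pi_+G\Pi_+\|\le C\sqrt\nu,\qquad\E\|\cC(\Pi_-G\Pi_-)\|\le C\sqrt{q\lambda/r}=C\sqrt\nu .
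\]
It remains to treat the block $G_0=\Pi_+G\Pi_-$, which has independent complex Gaussian entries of variance $1/d$. Put $Z=G_0V$ and $\alpha=\E\|Z\|^2$. As $\|\cC(G_0)\|\le\|Z\|$, it is enough to prove $\alpha\le C\nu$.

We have $\E Z^\dagger Z\le(D/d)\id\le\nu\id$. Let $Z'$ be an independent copy of $Z$ and put $Z_\pm=(Z\pm Z')/\sqrt2$. Then $(Z_+,Z_-)$ has the law of $(Z,Z')$, and $Z^\dagger Z-Z'^\dagger Z'=Z_+^\dagger Z_-+Z_-^\dagger Z_+$. By Jensen's inequality,
\begin{equation}\label{eq:decouple}
\alpha\le\nu+\E\|Z^\dagger Z-Z'^\dagger Z'\|\le\nu+2\,\E\|Z^\dagger Z'\| .
\end{equation}
Given $G_0$, the matrix $M=Z^\dagger Z'$ on $L$ is centred Gaussian. Write $\E'$ for the expectation over $Z'$. Using \eqref{eq:ptr} in both lines,
\begin{align*}
\E'MM^\dagger&=\frac1d\,Z^\dagger\big(\Pi_+\otimes\Tr_A[\Pi_-VV^\dagger\Pi_-]\big)Z\le\frac\lambda r\,\|Z\|^2\,\id,\\
\E'M^\dagger M&=\frac1d\,V^\dagger\big(\Pi_-\otimes\Tr_A[ZZ^\dagger]\big)V\le\frac1r\,\|G_0\Lambda^{1/2}\|^2\,\id .
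\end{align*}
Chevet's inequality (Fact~\ref{f:gauss}) gives $\E\|G_0\Lambda^{1/2}\|\le C(\sqrt{D\lambda}+\sqrt b)/\sqrt d\le C/\sqrt{kr}$. Applying the first part of Fact~\ref{f:gauss} to $M$, we get
\[
\E\|Z^\dagger Z'\|\le C\sqrt q\Big(\sqrt{\frac{\lambda\alpha}r}+\frac1{\sqrt{kr^2}}\Big)=C\big(\sqrt{\nu\alpha}+\nu\big).
\]
With \eqref{eq:decouple}, this implies $\alpha\le C\nu$.\qed

\section{Proof of Lemma \ref{lem:refine}}\label{app:refine}

For an ordered pair of cells $(\alpha,\alpha')$, let $A'=F'BE'$ be the smallest subspace of this product form that contains both. It consists of at most four cells. Put
\[
D=\dim A',\qquad D_0=4k_0br_0,\qquad n=\dim F'\,(\dim E')^2 .
\]
Then $D\le D_0$, $TD_0\le16d$, $n\le D_0^2$ and $n\le8k_0r_0^2\le8m'$. Write $O_{A'}$ for the compression of $O$ to $A'$; compression commutes with $\pi$. Our aim is to estimate $H'\coloneqq H^\perp_{A'}$, which satisfies $\|H'\|\le2\|H_{A'}\|\le8\beta$.

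\subsection{The code}
The logical system $L$ consists of $n$ \emph{ports}, each a copy of $\mathbb C^2\otimes A'$. The code spreads one query evenly over the ports, somewhat as in port-based teleportation \cite{IH}. Let $\tr$ denote the normalised trace. Fix $\xi\in(0,1)$ and put $a=1/\log(3d^2/\xi)$. We claim that there is a projector $\Theta$ on $L$ with $\tr[\id-\Theta]\le\xi$ such that
\begin{equation}\label{eq:code}
\cC(O)\coloneqq\frac{\Tr O_{A'}}D\,\id_L+\frac an\,\Theta\sum_{i=1}^n\big(\proj1\otimes O_{A'}^\perp\big)_i\,\Theta
\end{equation}
is a code for $\cP$. The map is unital and sends $\cS$ to scalars, so only complete positivity needs proof.

View $\cC$ as a map on $\cL(A')$ and write $O^\perp=O-\pi(O)$. The contribution of the first summand is completely positive. By \eqref{eq:pi}, the unnormalised Choi operator of $\pi$ on $A'$ is $n/D$ times the projector
\[
\sum_{f}\proj{ff}_{F'F'}\otimes\id_{BB}\otimes\Omega_{E'E'},
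\]
where $\Omega$ is the maximally entangled state. Let $\Xi_i$ be this projector, acting on the Choi reference $A_0$ and on port $i$, tensored with $\proj1$ on the qubit of that port. The remaining part of $\cC$ has Choi operator
\[
\frac1D\big(\id-a\,\Theta\Sigma\Theta\big),\qquad\Sigma\coloneqq\sum_{i=1}^n\Xi_i .
\]
The normalised partial trace of $\Xi_i$ over port $i$ is $\id/(2n)$, and $\e^{\Xi_i}=\id+(\e-1)\Xi_i$. Applying the Golden--Thompson inequality one port at a time, as in \cite{AW}, gives
\[
\tr\e^\Sigma\le\Big(1+\frac{\e-1}{2n}\Big)^n\le3 .
\]
Let $\Theta$ be the spectral projector of $\Tr_{A_0}\e^\Sigma$ on $[0,3D/\xi]$. Markov's inequality gives $\tr[\id-\Theta]\le\xi$. Like every positive operator, $\e^\Sigma$ satisfies $\e^\Sigma\le D\,\id_{A_0}\otimes\Tr_{A_0}\e^\Sigma$. So every unit vector $\psi$ in the range of $\id\otimes\Theta$ obeys
\[
\bra\psi\Sigma\ket\psi\le\log\bra\psi\e^\Sigma\ket\psi\le\log(3D^2/\xi)\le1/a .
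\]
This proves the claim.

The encoding isometry $V:L\to AR$ needs $\dim R\le d(2D)^n\le d^{3n}\le2^m$, so it fits in the memory. By \cite{KL}, $\cP$ can be followed by a decoder so that the composite channel $\mathcal E:AR\to L$ inverts $\Ad_V$. The Kraus operators of $\mathcal E$ satisfy $E_jV=z_j\id$ for scalars $z_j$. Hence $\sum_j\bar z_jE_j=V^\dagger$ and $\mathcal E(HV\rho V^\dagger)=\cC(H)\rho$. A \emph{cycle} consists of encoding, one query and decoding. Expanding to first order in $H$ shows that a cycle is $4\|H\|^2$-close in diamond norm to $\Ad_{\exp(\ii\cC(H))}$.

\subsection{Sampling}
A \emph{batch} prepares each port in an independent uniformly random basis state $\ket\pm\ket u$, runs $\nu$ cycles and measures the ports. Put $t=\nu a/n$ and $\mathbf H=\sum_i(\proj1\otimes H')_i$. Up to a phase, $\e^{\ii\nu\cC(H)}=\e^{\ii t\Theta\mathbf H\Theta}$. In the normalised Hilbert--Schmidt norm, this differs from $\e^{\ii t\mathbf H}$ by at most $2t\|\mathbf H\|\sqrt\xi\le16\nu\beta\sqrt\xi$. The input is uniform on an orthonormal basis of $L$, so the same quantity bounds the mean error of the output vector. Therefore, up to total variation distance
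\begin{equation}\label{eq:tv}
\nu\big(4T\beta^2+16\beta\sqrt\xi\big),
\end{equation}
we may assume that the ports end in the independent states $(\ket0\ket u\pm\ket1W\ket u)/\sqrt2$, where $W=\e^{\ii tH'}$.

We measure each port with the POVM elements $4^{-D}\proj{\phi_z}$, where $\ket{\phi_z}=\ket0\ket u\pm\ket1\ket z$ and $z\in\{\pm1,\pm\ii\}^D$. These sum to a projector whose range contains the ideal state, and we complete them arbitrarily. The outcome $z$ has density $\frac12|1+\bra zW\ket u|^2$ with respect to the uniform law. Hence $\E[z|u]=\frac12W\ket u$, and after averaging over $u$ the density is at most $2$. Thus the \emph{sample} $\hat W\coloneqq2D\ket z\!\bra u$ satisfies
\begin{equation}\label{eq:sample}
\E\hat W=\e^{\ii tH'},\qquad\|\hat W\|=2D^{3/2},\qquad\|\E\hat W^\dagger\hat W\|\le4D^2,\qquad\|\E\hat W\hat W^\dagger\|\le8D^2 .
\end{equation}
A batch yields $n$ samples from $nt/a$ queries.

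\subsection{The estimator}
Let $l=\lceil\log_2d\rceil+11$. There are real numbers $c_1,\dots,c_l$ with $\sum_j|c_j|\le2$ and
\[
\Big|s-\sum_{j=1}^lc_j\sin(js)\Big|\le2^{1-l}\qquad\text{for }|s|\le1/2 .
\]
To obtain them, truncate the power series of $\arcsin$ at degree $l$ in $s=\arcsin(\sin s)$. Its coefficients are non-negative with sum below $2$. Each odd power of $\sin s$ is a sine polynomial whose coefficients have absolute sum $1$.

Choose an integer multiple $t_0$ of $a/n$ in $[\frac1{32\beta},\frac1{16\beta}]$, so that $\|t_0H'\|\le1/2$. For each $j\le l$, collect $M=\lceil C_1D_0^2\log d\rceil$ samples $\hat W_{j,i}$ at time $jt_0$, where $C_1$ is a large constant. Put
\[
\hat H^{\alpha\alpha'}\coloneqq\frac1{t_0M}\sum_{j=1}^l\sum_{i=1}^Mc_j\,\Pi_\alpha\frac{\hat W_{j,i}-\hat W_{j,i}^\dagger}{2\ii}\,\Pi_{\alpha'} .
\]
We do this independently for all $T^2$ pairs and output the Hermitian part $\hat H$ of $\tilde H\coloneqq\sum_{\alpha,\alpha'}\hat H^{\alpha\alpha'}$. Taking the Hermitian part does not increase the error.

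Each block of $\E\tilde H-H^\perp$ has norm at most $2^{6-l}\beta$. So $\cn{\E\tilde H-H^\perp}\le\sqrt T\,2^{6-l}\beta\le\beta/24$. By \eqref{eq:sample}, the centred summands have norm at most $C\beta D_0^{3/2}/M$, and the variance parameter of one block is at most $C\beta^2D_0^2/M$. The variance parameter of $\tilde H$ is at most $T$ times larger, because the $\Pi_\alpha$ are mutually orthogonal. We apply Fact~\ref{f:bern} to each block with deviation $\beta/24$, and to $\tilde H$ with deviation $\sqrt T\beta/24$. A union bound gives $\cn{\tilde H-\E\tilde H}\le\beta/24$ with probability at least $0.9$.

Since $n\le M$, each set of $M$ samples takes at most $2M/n$ batches. The number of queries is thus at most
\[
T^2\cdot l\cdot\frac{2Ml}{16\beta a}\le\frac{Cd^2\log^3d}{\beta}\,\log\frac{3d^2}\xi .
\]
Take $\xi=c_0d^{-5}$ with $c_0$ a small constant, and then $\beta\le cd^{-4}$ with $c$ small enough. The query count is as claimed, and the errors \eqref{eq:tv} add up to at most $0.1$ over all batches. The algorithm succeeds with probability at least $0.8$.\qed

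\section{Entropic and probabilistic inequalities}\label{app:facts}

\begin{fact}[Continuity \cite{Winter}]\label{f:cont}
If $\dim Q\le2^q$ and the states $\rho_{YQ},\omega_{YQ}$ satisfy $\|\rho-\omega\|_1\le s\le1$, then $|S(Q|Y)_\rho-S(Q|Y)_\omega|\le Cs\,(q+\log(\e/s))$.
\end{fact}

\begin{fact}[Recovery \cite{FR}]\label{f:FR}
For every state $\rho_{XBE}$ there is a channel $\cR:B\to BE$ such that $\|\rho_{XBE}-\cR(\rho_{XB})\|_1\le2\sqrt{I(X:E|B)_\rho}$.
\end{fact}

\begin{fact}[{Talagrand's comparison theorem \cite[Section 8.6]{Ver}}]\label{f:tal}
Let $X\in\mathbb R^p$ be centred, with $\mathbb P(\langle X,e\rangle\ge s)\le\e^{1-s^2/8}$ for all unit vectors $e$ and all $s>0$. Then $\E\|X\|_*\le C\,\E\|g\|_*$ for every seminorm $\|\cdot\|_*$ on $\mathbb R^p$.
\end{fact}

\begin{fact}[{Gaussian matrices \cite[Theorem 4.1.1]{Tropp}, \cite[Section 8.7]{Ver}}]\label{f:gauss}
A centred Gaussian square matrix $M$ of size at most $2^q$, $q\ge1$, satisfies
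\[
\E\|M\|\le C\sqrt q\,\max\big\{\|\E MM^\dagger\|,\|\E M^\dagger M\|\big\}^{1/2}.
\]
If $M$ has $D$ rows and independent standard complex Gaussian entries, then $\E\|MO\|\le C(\sqrt D\|O\|+\|O\|_2)$ for every fixed matrix $O$ (Chevet's inequality). In particular, a $D\times D$ GUE matrix with entries of variance $1/d$ has expected norm at most $C\sqrt{D/d}$.
\end{fact}

\begin{fact}[{Matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp}}]\label{f:bern}
Let $M_i$ be independent centred $d\times d$ matrices with $\|M_i\|\le\Delta$ and variance parameter $\sigma^2=\max\{\|\sum_i\E M_iM_i^\dagger\|,\|\sum_i\E M_i^\dagger M_i\|\}$. Then, for $s>0$,
\[
\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2}{2\sigma^2+2\Delta s/3}\Big).
\]
\end{fact}

\end{document}
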